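# Sharp sample bounds for decoupled classifiers with a black-box learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwork, Immorlica, Kalai and Leiserson showed how to minimize a monotonic joint loss over $K$ groups using a black-box learner, with transfer between groups that differ by at most $\Delta$. For a family of $e^d$ classifiers, their guarantee needs at least order $K^2d/\varepsilon^2$ examples to reach excess loss $\varepsilon$.

We determine the number of examples needed, up to constant factors, when the learner may be called $T$ times and $T$ lies between a fixed polynomial and a small power of the size of the family. For reductions that reweight or relabel the training data and mix the learner's answers, it is
$$\Theta\left(\frac d{\varepsilon^2}\left(1+\frac{K\log(2+\Delta/\varepsilon)}{\log T}\right)\right).$$
For unrestricted reductions, the factor $\log(2+\Delta/\varepsilon)$ disappears. The upper bounds do not require monotonicity, and the lower bounds hold with it.

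## 1 Introduction

A classifier serving several groups is often judged by a *joint loss*, a function of the error rate and the number of positive decisions in each group. Ordinary learning algorithms minimize only a weighted error. Dwork et al. (2017) connect the two by *decoupling*: they run the learner for each group and then select one classifier per group.

Small groups have little data, so their method also uses down-weighted examples from other groups. Their Theorem 3 treats a monotonic $R$-Lipschitz loss, a finite family $\mathcal C$, group probabilities $\nu_k$ and $n$ examples. With probability $1-\delta$, it bounds the excess loss over the best member of $\mathcal C$ by
$$5RK\tau+R\sum_k\min\left(\frac{\tau}{\sqrt{\nu_k-\tau}},\Delta\right),\qquad \tau=\sqrt{\frac2n\log\frac{8|\mathcal C|(n+K)}\delta}.\tag{1}$$

We ask for the best possible guarantee of this kind. Write $d=\log|\mathcal C|$. Our algorithms share data within blocks of $b$ groups and replace (1) by
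$$O\left(R\sqrt{\frac{\lceil K/b\rceil d+K+\log(1/\delta)}n}\right).$$
The main question is how many calls to the learner a block requires. For a reduction that mixes the learner's answers, the cost is $(2+\Delta/\varepsilon)^{\Theta(b)}$, up to polynomial factors. For an unrestricted reduction it is $2^{\Theta(b)}$, however dissimilar the groups are. No other use of the calls does better in the worst case.

**Remark.** Our classifiers are randomized, and the unrestricted reduction also calls the learner at prediction time. We count examples and calls. As in Dwork et al., the final search for a minimizer of the joint loss takes polynomial time only for constant $K$.

This paper provides (a) a transfer algorithm whose cost depends on $\Delta/\varepsilon$, (b) a ranking algorithm that needs no similarity between groups, and (c) matching lower bounds for both.

### 1.1 Related Work

Narasimhan et al. (2015) and Agarwal et al. (2018) reduce convex objectives and constraints to weighted classification. The closest algorithmic work is that of Alabi, Immorlica and Kalai (2018). They optimize arbitrary Lipschitz group objectives over mixtures with $(K/\varepsilon)^{O(K)}$ calls, so removing monotonicity by randomization is due to them. Their method, run on blocks and combined with uniform convergence, would give our first bound with $\log(K/\varepsilon)$ in place of $\log(2+\Delta/\varepsilon)$. What is new here is the dependence on $\Delta$, its removal by unrestricted reductions, and the lower bounds.

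Wang et al. (2021) and Cousins et al. (2024) compare split and pooled models statistically, without a budget of calls.

Hu et al. (2023), building on Gopalan et al. (2023), show that groupwise multiaccuracy and calibration let one predictor serve many group objectives. Okoroafor, Kleinberg and Kim (2025) obtain near-optimal omniprediction rates by calibrating only against thresholds. Our ranking algorithm follows this line. It calibrates against ranks in order to avoid logarithmic losses, which could erase the gain of $\log T$.

Okoroafor (2026a) attains near-optimal sample size for multi-group learning with a learner that optimizes jointly over groups and classifiers. Closest in spirit to our lower bounds, Okoroafor (2026b) shows that multicalibration needs more examples when only polynomially many calls are allowed. Those results concern other objectives and are tight up to logarithmic factors. Other borrowed tools are credited where they are used.

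## 2 Preliminaries

The finite domain $\mathcal X$ is partitioned into $K$ groups, and $g(x)$ is the group of $x$. We observe $n$ independent examples $(x_i,y_i)$ from a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, and write $g_i=g(x_i)$. A classifier $h:\mathcal X\to[0,1]$ gives the probability of a positive decision. Define
$$\nu_k=\Pr[g(x)=k],\qquad \ell_k(h)=\mathrm E\bigl[|y-h(x)|\bigm| g(x)=k\bigr],\qquad s_k(h)=\mathrm E[h(x)\mid g(x)=k].$$
The *profile* is $p_k=\nu_ks_k$. Put $v(h)=(\ell_k(h),p_k(h))_{k\le K}$ and
$$\|v-v'\|=\sum_k\bigl(\nu_k|\ell_k-\ell_k'|+|p_k-p_k'|\bigr).$$

A joint loss is a function $L:[0,1]^{2K}\to\mathbb R$ with $|L(v)-L(v')|\le R\|v-v'\|$. We write $L(h)$ for $L(v(h))$. The loss is *monotonic* if it is nondecreasing in each $\ell_k$.

The family $\mathcal C$ has at most $e^d$ members, where $d\ge1$. The groups are *$\Delta$-similar* if
$$|(\ell_j(c)-\ell_j(c'))-(\ell_k(c)-\ell_k(c'))|\le\Delta\qquad\text{for all }j,k\text{ and all }c,c'\in\mathcal C.$$
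This is the assumption behind (1). It extends to mixtures by linearity, and it always holds with $\Delta=2$.

A *call* gives the learner points $x_i$ with real weights $w_i$, and receives some $c\in\mathcal C$ maximizing $\sum_iw_ic(x_i)$. This is weighted error minimization, with the signs of the weights as labels.

A *constrained call* may also require that the values of $c$ on the training points of one group lie in a prescribed set. It receives $\bot$ if no classifier qualifies. The algorithm behind (1) makes $n+K$ constrained calls.

**Definition 1.** A *$T$-call reduction* knows $\mathcal X$, the groups, $L$ and the numerical parameters, and accesses $\mathcal C$ only through the learner. Training and any single prediction together use at most $T$ calls. The reduction is *proper* if its calls involve only training points and its output on each group is a mixture of the answers received in training.

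**Notation.** Logarithms are natural, $[a]_+=\max(a,0)$, and all implied constants are absolute. Group $k$ has $n_k$ training points, and $n_S=\sum_{k\in S}n_k$. Hats denote empirical quantities, which are taken to be $0$ when $n_k=0$.

For $b\in[K]$, fix a partition of the groups into $\lceil K/b\rceil$ *blocks* of size at most $b$. Let $\mathcal C_b$ be the set of classifiers that use one mixture of members of $\mathcal C$ on each block. Thus $\mathcal C\subseteq\mathcal C_b$, and $\mathcal C_1$ contains every decoupled classifier. Set
$$D_b=\lceil K/b\rceil d+K,\qquad \gamma_b=\sqrt{\frac{D_b+\log(1/\delta)}n}.$$

## 3 Decoupling and the cost of a black box

Let $n_{\rm all}$ be the least $n$ for which some $T$-call reduction guarantees
$$\mathrm E\,L(\hat h)\le\min_{c\in\mathcal C}L(c)+R\varepsilon$$
for every domain, family, learner, loss and $\Delta$-similar distribution as above. Define $n_{\rm proper}$ in the same way for proper reductions.

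**Theorem 1.** *There is an absolute constant $C_0$ such that, whenever*
$$0\le\Delta\le2,\qquad 0<\varepsilon\le\frac1{C_0\sqrt{\log 2K}},\qquad (Kd/\varepsilon)^{C_0}\le T\le e^{d/C_0},$$
*we have*
$$n_{\rm proper}=\Theta\left(\frac d{\varepsilon^2}\left(1+\frac{K\log(2+\Delta/\varepsilon)}{\log T}\right)\right),\qquad n_{\rm all}=\Theta\left(\frac d{\varepsilon^2}\left(1+\frac K{\log T}\right)\right).$$
*Both formulas remain valid if losses must be monotonic, if constrained calls are allowed, or both.*

For example, suppose that $\Delta$ is a positive constant and $T$ is polynomial in $1/\varepsilon$. Then no proper reduction improves on the order $Kd/\varepsilon^2$ of separate training. If instead $\Delta=O(\varepsilon)$, proper reductions save a factor of order $\min(K,\log T)$ and are optimal among all reductions.

All proofs are in the Appendix.

## 4 Minimizing joint loss on training data

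We use the multiplicative-weights feasibility algorithm (see Arora, Hazan and Kale, 2012) in the following form. Its input is $O(n)$ upper or lower bounds on individual quantities $\hat\ell_k$ and $\hat s_k$. It makes $O(n^2\log 2n)$ calls. It either *succeeds*, returning a mixture of answers that violates each bound by at most $1/n$, or correctly reports that no mixture satisfies all the bounds.

A *box* specifies an interval for $\hat\ell_k$ for each group of a block. Similarity will limit the number of boxes that we must try. It says nothing about the rates $\hat s_k$, and enumerating those is too expensive. The following procedure avoids that enumeration.

> **Algorithm 1: Walk.** The input is a box and a set $S$ of groups in its block. Set $t_k=0$ for $k\in S$, and repeat $5(n+2)$ times:
>
> 1. For each $A\subseteq S$, run the feasibility algorithm on the box together with the bounds $\hat s_k\ge t_k$ for $k\in A$.
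> 2. Choose a successful $A$ with the largest $n_A$ and record its mixture. Stop if there is none.
> 3. Raise $t_k$ by $1/n$ for $k\in A$, and lower it by $1/n$ for $k\in S\setminus A$.

**Lemma 1.** *For every mixture $c$ whose empirical errors lie in the box, some recorded mixture $q$ satisfies $\hat s_k(q)\ge\hat s_k(c)-2/n$ on a set $A\subseteq S$ with $n_A\ge n_S/5$.*

Replacing $\hat s_k$ by $1-\hat s_k$ gives a second walk, with the conclusion $\hat s_k(q)\le\hat s_k(c)+2/n$.

We apply the lemma repeatedly to the groups not yet covered. This uses several mixtures in a block, but on geometrically shrinking amounts of data. The threshold update is the familiar one for tracking a median, and the covering resembles that of Jiang, Munagala and Wang (2020) for stable committees.

**Definition 2.** A classifier is *graded* if the following holds in each block. There is a chain $S_0\supset S_1\supset\dots\supset\emptyset$, where $S_0$ consists of the block's groups with $n_k>0$ and $n_{S_j}\le(4/5)^jn_{S_0}$. On each $S_j\setminus S_{j+1}$, the classifier uses a single mixture of members of $\mathcal C$.

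## 5 Generalization and transfer learning

**Theorem 2.** *Let $n\ge K$, $b\in[K]$ and $1/n\le\varepsilon\le1$, and suppose that the groups are $\Delta$-similar. Algorithm 2 is proper and makes $O(n^6(2+\Delta/\varepsilon)^{7b})$ calls. With probability at least $1-\delta$,*
$$L(\hat h)\le\min_{c\in\mathcal C_b}L(c)+R\varepsilon+O(R\gamma_b).$$

**Theorem 3.** *Let $n\ge2$ and $b\in[K]$. There is a reduction making at most $n^42^b$ calls such that, for every distribution, with probability at least $1-\delta$,*
$$L(\hat h)\le\min_{c\in\mathcal C_b}L(c)+O(R\gamma_b).$$

Neither algorithm uses $\delta$, and neither consults $L$ before its final selection step.

### 5.1 A proper transfer learning algorithm

> **Algorithm 2.** Obtain any $c_0\in\mathcal C$ from the learner. Assign $c_0$ to the groups with $n_k=0$ and remove those groups from their blocks.
>
> 1. For each block $B$, put $w_k=n_k/n_B$ and form all boxes
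> $$w_k\bigl(\hat\ell_k-\hat\ell_k(c_0)-u\bigr)\in\frac\zeta{|B|}[j_k,j_k+1]\qquad(k\in B).$$
> Here $u\in\varepsilon\mathbb Z\cap[-1,1]$, $\zeta\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap[0,4]$, and $j\in\mathbb Z^B$ satisfies $\|j\|_1\le|B|(3+\Delta/\varepsilon)$.
> 2. Run both walks for every box and every $S\subseteq B$.
> 3. Form all candidates that equal $\lambda_kh^++(1-\lambda_k)h^-$ on group $k$. Here $h^\pm$ are graded classifiers built from recorded mixtures, and $\lambda_k\in\{0,1/n,\dots,1\}$.
> 4. Return a candidate minimizing $L(\hat v(h))$.

### 5.2 A ranking algorithm

For Theorem 3 we learn a random score in $[0,1]$ and then select intervals of scores in each group. Scores are assigned using the following fact.

**Lemma 2.** *For any $a,w\in\mathbb R^s$, there are a set $S\subseteq[s]$ and a random permutation $\pi$ of $[s]$, always mapping $S$ onto $[|S|]$, such that $a_i+\mathrm E\,w_{\pi(i)}$ is nonnegative for $i\in S$ and nonpositive for $i\notin S$.*

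Given $m$ labeled examples, we assign each a score $\rho_i\in[0,1]$ and a residual $r_i\in\{-1,0,1\}$. With $I$ ranging over intervals, we aim to control
$$F=\max_{c\in\mathcal C_b}\sum_k\Bigl|\sum_{i:g_i=k}r_ic(x_i)\Bigr|,\qquad G=\sum_k\max_I\Bigl|\sum_{i:g_i=k}r_i\,\mathbb I[\rho_i\in I]\Bigr|.$$
At any stage, let $\bar F$ and $\bar G$ be their expectations when the unprocessed examples receive independent uniform signs as residuals and independent uniform scores. This is a Rademacher relaxation in the sense of Rakhlin, Shamir and Sridharan (2012).

> **Algorithm 3: Rank.** Shuffle the examples and process the groups in turn. While the current group has a nonempty set $V$ of $s$ unprocessed examples:
>
> 1. For $i\in V$, let $a_i$ be half the difference in $\bar F$ between fixing $r_i=1$ and fixing $r_i=-1$.
> 2. Let $w(\rho)$ be the corresponding half-difference in $\bar G$ for an example of $V$ given score $\rho$. It does not depend on the example. Let $w_j$ be its average over $((j-1)/s,j/s]$.
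> 3. Estimate each $a_i$ and $w_j$ from $m$ independent draws. Apply Lemma 2 to the estimates.
> 4. Draw $\pi$, an independent uniform $i\in V$, and a uniform $\rho_i\in((\pi(i)-1)/s,\pi(i)/s]$.
> 5. Set $f_i=\mathbb I[i\in S]$. Read $y_i$ and set $r_i=y_i-f_i$.

**Lemma 3.** *Fix the $m$ examples, $c\in\mathcal C_b$ and $u\in[0,1]^K$. Put $I_k^+=[0,u_k]$, $I_k^-=[1-u_k,1]$, and*
$$h_i^\pm=\Pr[\rho_i\in I^\pm_{g_i}],\qquad W=\sum_k\Bigl|\sum_{i:g_i=k}(c(x_i)-u_k)\Bigr|.$$
*For either sign,*
$$\sum_k\Bigl|\sum_{i:g_i=k}(c(x_i)-h_i^\pm)\Bigr|=W,\qquad \sum_k\Bigl[\pm\sum_{i:g_i=k}y_i(c(x_i)-h_i^\pm)\Bigr]_+\le W+9\sqrt{mD_b}.$$

The score of an example is fixed before its label is read, so Lemma 3 is a leave-one-out bound. We convert it to a population bound by the martingale method of Aden-Ali et al. (2023), used in the agnostic setting by Dughmi, Kalayci and York (2024).

## 6 Lower bounds

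We hide one good classifier among random decoys. Both constructions use the following distributions on sign vectors $z$.

Each coordinate $i$ has a group $g_i$ and a vector $\phi_i\in\mathbb R^2$ with $\|\phi_i\|_2\le1$. At most $N$ of these vectors are nonzero in each group. Under $\Pi_r$, draw independent uniform unit vectors $\theta_1,\dots,\theta_K\in\mathbb R^2$. Then draw independent signs $z_i$ with means $r\,\phi_i\cdot\theta_{g_i}$.

A *query set* is the intersection of a halfspace, possibly the whole space, with an arbitrary condition on the coordinates of one group.

**Lemma 4.** *There is an absolute constant $\kappa\ge2$ with the following property. For $r\ge0$ and $\eta>0$ with $r+\eta\le1/2$, put*
$$\Lambda=\log(2+r/\eta),\qquad p=\kappa(1+\eta^2N/\Lambda).$$
*Every query set $A$ satisfies $\Pi_{r+\eta}(A)\le\kappa e^\Lambda\,\Pi_r(A)^{1/p}$.*

The factor $\Lambda$ has a geometric source. A distribution on the circle of radius $r+\eta$ has its mean outside the disc of radius $r$ only if it is concentrated near one direction. For $\eta\ll r$, this costs order $\Lambda$ in relative entropy.

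**Lemma 5.** *Fix the training data. Let $\mathcal C$ consist of $\lfloor e^d\rfloor-1$ i.i.d. decoys and one independent planted classifier. The learner breaks ties in a fixed order, with the planted classifier last.*

*Suppose that the values of a classifier on the points available to calls are affine functions of a sign vector, with each group using its own coordinates. Suppose that this vector has law $\Pi_r$ for a decoy and $\Pi_{r+\eta}$ for the planted classifier.*

*If $T\ge e^\Lambda$ and $d\ge\kappa'p\log T$ for a sufficiently large absolute constant $\kappa'$, then with probability at least $0.98$, a run of $T$ adaptive constrained calls receives the same answers as it would from the decoys alone.*

## 7 Conclusions

Theorem 1 gives the optimal form of the transfer guarantee (1) over a wide range of budgets. In the worst case, similarity of errors saves proper reductions a logarithmic factor and saves unrestricted reductions nothing.

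We leave open whether the unrestricted rate can be attained for large $\Delta$ without calls at prediction time. We also leave open the exact proper rate when $T>e^{d/C_0}$.

## A Proofs

### Proof of Lemma 1

In every round, the set $\{k\in S:t_k\le\hat s_k(c)\}$ succeeds, because $c$ satisfies its bounds. So the walk never stops early, and the chosen set contains at least as many training points as this one.

Each $t_k$ stays at most $1+2/n$. Its upward steps therefore outnumber its downward steps by at most $n+2$, and make up at most $3/5$ of the rounds. Hence, on average over rounds, the groups with $t_k>\hat s_k(c)$ contain at least $2n_S/5$ points.

Call a round *good for $k$* if $t_k$ steps up from a level greater than $\hat s_k(c)-1/n$. In such a round, the recorded mixture has $\hat s_k(q)\ge\hat s_k(c)-2/n$.

An upward step from a level above $\hat s_k(c)$ is good. Since the walk starts at $0$, each downward step from such a level can be matched with a distinct earlier upward step across the same edge, and that step is good. So the number of good rounds is at least half the number of rounds with $t_k>\hat s_k(c)$.

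Weighting by $n_k$ and averaging, some round is good for groups containing at least $n_S/5$ points. ∎

### Proof of Theorem 2

*Calls.* There are at most $(2e(4+\Delta/\varepsilon))^b$ vectors $j$, and at most $4^b$ pairs $(S,A)$. The product is at most $(2+\Delta/\varepsilon)^{7b}$. The blocks, the values of $u$ and $\zeta$, the rounds and the feasibility algorithm contribute a further factor $O(n^5\log^22n)$.

*Uniform convergence.* Define
$$\operatorname{dev}(h)=\sum_k\frac{n_k}n\bigl(|\hat\ell_k(h)-\ell_k(h)|+|\hat s_k(h)-s_k(h)|\bigr).$$
Let $Z$ be its supremum over graded classifiers, and let $Y=\sum_k|n_k/n-\nu_k|$.

Condition on $g_1,\dots,g_n$. By convexity, the contribution of layer $j$ of block $B$ is at most a maximum of $e^d5^b$ centered sums. Indeed, we choose a member of $\mathcal C$, and for each group either omit it or choose two signs. Each sum has at most $(4/5)^jn_B$ independent terms, each with range of length at most $2/n$. The sub-Gaussian maximal inequality and Cauchy–Schwarz give
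$$\mathrm EZ\le\sum_B\sum_{j\ge0}\frac{\sqrt{2(4/5)^jn_B(d+b\log5)}}n=O\bigl(\sqrt{D_b/n}\bigr).$$

Also $\mathrm EY\le\sqrt{K/n}$. Apply McDiarmid's inequality conditionally to $Z$ and unconditionally to $Y$, with differences $2/n$. With probability at least $1-\delta$, we get $Z+Y=O(\gamma_b)$.

Members of $\mathcal C_b$ are graded, and every candidate has $\operatorname{dev}(h)\le2Z$. All these classifiers therefore satisfy
$$\|\hat v(h)-v(h)\|\le2Z+2Y.\tag{2}$$

*A box containing the comparator.* Fix $c\in\mathcal C_b$ and a block $B$. Put
$$\omega_B=\sum_{k\in B}w_k\bigl(|\hat\ell_k(c)-\ell_k(c)|+|\hat\ell_k(c_0)-\ell_k(c_0)|\bigr)\le2.$$
Let $\zeta_B$ be the least available scale that is at least $\omega_B$. Then $\zeta_B\le\varepsilon+2\omega_B$.

Choose $u$ within $\varepsilon$ of $\ell_{k_0}(c)-\ell_{k_0}(c_0)$ for some $k_0\in B$. By similarity,
$$\sum_{k\in B}w_k|\hat\ell_k(c)-\hat\ell_k(c_0)-u|\le\Delta+\varepsilon+\omega_B.$$
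The cell of side $\zeta_B/|B|$ containing this weighted vector therefore has index $\|j\|_1\le|B|(3+\Delta/\varepsilon)$. So the algorithm tries a box containing the empirical errors of $c$.

*A good candidate.* In this box, apply Lemma 1 to $S=B$, then to the uncovered groups, and so on. Doing this in every block gives a graded $h^+$ with $\hat s_k(h^+)\ge\hat s_k(c)-2/n$ for all $k$. The second walk gives a graded $h^-$ with $\hat s_k(h^-)\le\hat s_k(c)+2/n$.

Suitable $\lambda_k$ now give a candidate $h$ with $|\hat s_k(h)-\hat s_k(c)|\le3/n$ for all $k$. Every mixture used lies in the box up to $1/n$, so
$$\sum_k\frac{n_k}n|\hat\ell_k(h)-\hat\ell_k(c)|\le\sum_B\frac{n_B}n\zeta_B+\frac1n\le\varepsilon+4Z+\frac1n.$$
Thus $\|\hat v(h)-\hat v(c)\|\le\varepsilon+4Z+Y+4/n$. By (2) and the choice of $\hat h$,
$$L(\hat h)-L(c)\le R(\varepsilon+8Z+5Y+4/n).\qquad∎$$

### Proof of Lemma 2

Choose $S$ to maximize $\sum_{i\in S}a_i+\sum_{j\le|S|}w_j$, and let $u=|S|$. Removing a subset $A\subseteq S$ cannot increase this quantity, so
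$$\sum_{i\in A}a_i+\sum_{u-|A|<j\le u}w_j\ge0.$$

Given nonnegative weights $q_i$ on $S$, assign the positions $u,u-1,\dots,1$ in decreasing order of weight. Integrating the inequality over the sets $A=\{i:q_i>t\}$ gives $\sum_{i\in S}q_i(a_i+w_{\pi(i)})\ge0$. By the minimax theorem, some random bijection $S\to[u]$ makes every $a_i+\mathrm Ew_{\pi(i)}$ nonnegative.

For the complement, compare $S$ with $S\cup A$, and assign the positions $u+1,u+2,\dots$ in decreasing order of weight. The same argument gives the reverse inequalities. ∎

### Proof of Lemma 3

*The potential.* Let $m_k$ be the group sizes. Initially, $\bar F\le\sqrt{2mD_b}$ by the sub-Gaussian maximal inequality. A sum over an interval is a difference of two partial sums, so Doob's inequality gives $\bar G\le4\sum_k\sqrt{m_k}\le4\sqrt{Km}$.

Consider one step, and condition on the past and on the estimates. Then $i$ is uniform on $V$ and $\rho_i$ is uniform on $[0,1]$. A convex function $\psi$ on $[-1,1]$ satisfies
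$$\psi(r)\le\frac{\psi(1)+\psi(-1)}2+r\,\frac{\psi(1)-\psi(-1)}2.$$
Apply this to $\bar F$ and $\bar G$ as functions of $r_i$. The first terms average to the old values. So the expected increase of $\bar F+\bar G$ is at most $\mathrm E[r_i(a_i+w_{\pi(i)})]$.

The residual is determined by $i$. It is nonpositive on $S$ and nonnegative off $S$. By Lemma 2, this expectation is nonpositive when $a$ and $w$ are replaced by their estimates.

Each estimate averages $m$ variables in $[-1,1]$, so its expected error is at most $m^{-1/2}$. Both $i$ and $\pi(i)$ are uniform given the estimates, so a step costs at most $2m^{-1/2}$ in expectation. At termination,
$$\mathrm E[F+G]\le\sqrt{2mD_b}+4\sqrt{Km}+2\sqrt m.\tag{3}$$

*The two claims.* The score drawn in each step is uniform, so $\sum_{i:g_i=k}h_i^\pm=m_ku_k$. This proves the first claim.

For the second, write $y_i=r_i+f_i$ in $y_i(c(x_i)-\mathbb I[\rho_i\in I^\pm_k])$. The terms involving $r_i$ contribute at most $\mathrm E[F+G]$ in total.

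Consider a step in group $k$. Let $\alpha=|S|/s$, and let $\bar c$ be the mean of $c$ on $V$. Then $f_i=\mathbb I[\rho_i\le\alpha]$, and conditionally
$$[\alpha+\bar c-1]_+\le\mathrm E[f_ic(x_i)]\le\min(\alpha,\bar c).$$
The expectation of $f_i\mathbb I[\rho_i\in I]$ equals $\min(\alpha,u_k)$ for $I=I_k^+$, and $[\alpha+u_k-1]_+$ for $I=I_k^-$. For either sign, the step therefore contributes at most $|\bar c-u_k|$.

The set $V$ is a uniform $s$-subset of the group. So $\bar c$ differs from the group's mean of $c$ by at most $1/(2\sqrt s)$ in expectation. Summing over $s$ and $k$ bounds the terms involving $f_i$ by $W+\sqrt{Km}$. Adding (3) completes the proof. ∎

### Proof of Theorem 3

Let $n'=\lfloor n/2\rfloor$ and $z_i=(x_i,y_i)$. To score a point $x$, choose $t$ uniformly from $[n']$ and run Rank on $z_1,\dots,z_{t-1},(x,0)$. Let $\rho(x)$ be the score of the added point. Its law depends neither on the dummy label nor on the order of the other examples.

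*The score can imitate every comparator.* First let $c\in\mathcal C_b$ use a single member of $\mathcal C$ per block. Take $u_k=s_k(c)$ and fix a sign $\pm$. Let $h^\pm(x;S)$ be the probability that Rank, with other examples $S$, scores $x$ in $I^\pm_{g(x)}$. Put $h^\pm(x)=\Pr[\rho(x)\in I^\pm_{g(x)}]$.

For $\alpha\in\{-1,1\}^K$ and $\beta\in\{0,1\}^K$, define
$$\varphi((x,y);S)=(\alpha_{g(x)}\pm\beta_{g(x)}y)\bigl(c(x)-h^\pm(x;S)\bigr)\in[-2,2].$$
The variables $\mathrm E_{z\sim\mathcal D}\varphi(z;z_{<t})-\varphi(z_t;z_{<t})$ are martingale differences. By exchangeability, the variables
$$\varphi(z_t;z_{<t})-\frac1t\sum_{i\le t}\varphi(z_i;z_{\le t}\setminus z_i)$$
are martingale differences in decreasing $t$. Here we condition on the multiset $z_{\le t}$ and on the later examples.

By Lemma 3, the last average is at most $9\sqrt{D_b/t}+2W_t/t$, where $W_t$ is the value of $W$ on $z_{\le t}$. We have $\mathrm EW_t\le\sqrt{Kt}$. Changing $z_i$ changes $\sum_tW_t/t$ by at most $2\sum_{t=i}^{n'}1/t$, and the squares of these bounds sum to at most $8n'$.

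Apply Azuma's inequality to both martingales and McDiarmid's inequality to $\sum_tW_t/t$. Take a union bound over the $e^{O(D_b)}$ choices of $c,\alpha,\beta$ and the sign. Write $\mathrm{TP}_k(h)=\mathrm E[yh(x)\mathbb I[g(x)=k]]$. Maximizing over $\alpha$ and $\beta$ shows that, with probability at least $1-\delta/2$, for all such $c$ and both signs,
$$\sum_k\Bigl(|p_k(c)-p_k(h^\pm)|+\bigl[\pm(\mathrm{TP}_k(c)-\mathrm{TP}_k(h^\pm))\bigr]_+\Bigr)=O(\gamma_b).$$

On each group, choose the mixture of $h^+$ and $h^-$ whose value of $\mathrm{TP}_k$ is closest to $\mathrm{TP}_k(c)$. Its discrepancy is at most the sum of the two positive parts. Since $\nu_k\ell_k=\Pr[y=1,g(x)=k]+p_k-2\mathrm{TP}_k$, the resulting classifier $h$ has
$$\|v(h)-v(c)\|=O(\gamma_b).$$

Let $\mathcal H$ be the set of rules that use, on each group, a mixture of interval tests of $\rho(x)$. We have found such an $h$ in $\mathcal H$. By convexity, the same holds for every $c\in\mathcal C_b$.

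*Selection.* Score each remaining example independently. Given the first $n'$ examples, the triples $(g_i,y_i,\rho(x_i))$ are i.i.d. Let
$$Z'=\sum_{k}\sum_{a\in\{0,1\}}\sup_I\bigl|(\widehat\Pr-\Pr)[g=k,\ y=a,\ \rho\in I]\bigr|.$$
Symmetrization and the partial-sum bound used for $\bar G$ give $\mathrm EZ'=O(\sqrt{K/n})$. By McDiarmid's inequality, $Z'=O(\gamma_b)$ with probability at least $1-\delta/2$.

Estimate $v(h)$ from these triples. Since $\nu_k|\hat\ell_k-\ell_k|\le|\hat\nu_k\hat\ell_k-\nu_k\ell_k|+|\hat\nu_k-\nu_k|$, every $h\in\mathcal H$ has $\|\hat v(h)-v(h)\|\le4Z'$.

Minimize $L(\hat v(h))$ over rules that mix three intervals per group, with weights that are multiples of $1/n$. By Carathéodory's theorem, these rules approximate every $\hat v(h)$ with $h\in\mathcal H$ to within $4/n$. The loss bound follows.

*Calls.* A draw for $a_i$ evaluates the term of $F$ belonging to one block twice. Each evaluation takes at most $2^b$ calls, one for each pattern of signs. A run of Rank thus uses at most $2(n/2)^32^b$ calls. Training and one prediction need at most $n+1$ runs. ∎

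### Proof of Lemma 4

*A tail estimate.* We begin with a standard tilting bound, in the spirit of Montgomery-Smith (1990). Let $Y_i$ be independent and centered, with $|Y_i|\le2$ and variance at least $1/2$. If all $|x_i|\le1/8$, then for every $w$,
$$\Pr[w\cdot Y\ge w\cdot x]\ge e^{-9-2\|x\|_2^2}.\tag{4}$$

To prove this, tilt $Y_i$ by the density $1+x_iY_i/\operatorname{Var}Y_i\ge1/2$. The tilted variable has mean $x_i$ and variance at least $1/4$. Its fourth central moment is at most $19$ times its squared variance.

Under the tilt, $U=w\cdot(Y-x)$ therefore satisfies $\mathrm EU^4\le19(\mathrm EU^2)^2$. Hölder's inequality gives $\mathrm E|U|\ge\sqrt{\mathrm EU^2/19}$. Since $\mathrm E[U]_+=\mathrm E|U|/2$, Cauchy–Schwarz gives $\Pr[U\ge0]\ge1/76$. The joint density has second moment at most $e^{2\|x\|_2^2}$, so a second application of Cauchy–Schwarz proves (4).

*The conditional mean.* Let $A$ be a halfspace with inward normal $w$, and suppose that $\Pi_{r+\eta}(A)=e^{-a}>0$. Let $Q$ be the law of $(\theta,z)$ under $\Pi_{r+\eta}$ conditioned on $A$. Define
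$$\mu=\mathrm E_Qz,\qquad m_k=\mathrm E_Q\theta_k,\qquad \xi_i=\mu_i-(r+\eta)\,\phi_i\cdot m_{g_i}.$$
The halfspace contains $\mu$, and hence contains $\{z:w\cdot z\ge w\cdot\mu\}$.

Let $a_k$ be the relative entropy of the $Q$-law of $\theta_k$ with respect to the uniform law. The chain rule, superadditivity for product reference measures, and Pinsker's inequality give
$$\sum_ka_k+\tfrac12\|\xi\|_2^2\le a.$$

Put $J(m)=-\log(1-\|m\|_2^2)$. Pinsker's inequality gives $a_k\ge\|m_k\|_2^2/2$. By Markov's inequality, $Q$ gives probability at least $1/2$ to an arc of length $O(\sqrt{1-\|m_k\|_2})$. Data processing then gives $a_k\ge J(m_k)/4-O(1)$. Together, these two bounds imply $J(m_k)=O(a_k)$.

*Changing the radius.* If $r\ge4\eta$ and $\|m_k\|_2\le1-2\eta/r$, put $m_k'=(1+\eta/r)m_k$. Then $\|m_k'\|_2\le2\|m_k\|_2$ and $1-\|m_k'\|_2\ge(1-\|m_k\|_2)/2$. Hence $J(m_k')=O(J(m_k))$.

For every other group, put $m_k'=m_k$. Such a group satisfies $\|m_k\|_2^2=O(J(m_k)/\Lambda)$. Indeed, either $r<4\eta$ and $\Lambda\le\log6$, or $J(m_k)\ge\max\{\log(4/3),\log(r/(4\eta))\}$.

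Define $\xi'$ by $\mu_i=r\,\phi_i\cdot m'_{g_i}+\xi_i'$. On groups of the first kind, $\xi_i'=\xi_i$. On the others, $\xi_i'=\xi_i+\eta\,\phi_i\cdot m_{g_i}$. Therefore
$$\sum_kJ(m_k')=O(a),\qquad\|\xi'\|_2^2=O\bigl((1+\eta^2N/\Lambda)a\bigr).$$

*Reaching the halfspace under $\Pi_r$.* Let $H=\{i:|\xi_i'|>1/8\}$ and $W_k=\sum_{i\notin H,\,g_i=k}w_i\phi_i$. Consider the event
$$\sum_kW_k\cdot\theta_k\ge\sum_kW_k\cdot m_k'.$$
For each group with $\|m_k'\|_2>1/8$, require $W_k\cdot\theta_k\ge\|W_k\|_2\|m_k'\|_2$. This has probability at least $\sqrt{1-\|m_k'\|_2^2}/\pi\ge e^{-O(J(m_k'))}$. For the remaining groups, apply (4) to the projections of $\theta_k$ in the directions $W_k$, which have variance $1/2$. The event thus has probability at least $e^{-9-O(a)}$.

Given $\theta$, require also that $w_iz_i=|w_i|$ for $i\in H$, and that
$$\sum_{i\notin H}w_i(z_i-r\,\phi_i\cdot\theta_{g_i})\ge\sum_{i\notin H}w_i\xi_i'.$$
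By (4), this has conditional probability at least $4^{-|H|}e^{-9-2\|\xi'\|_2^2}$, and $|H|\le64\|\xi'\|_2^2$.

The two events together imply $w\cdot z\ge w\cdot\mu$. For sufficiently large $\kappa$, we conclude that every halfspace satisfies
$$\Pi_r(A)\ge e^{-18}\,\Pi_{r+\eta}(A)^p.\tag{5}$$

*Query sets.* Under both laws, the coordinates of the constrained group are independent of the rest. Let $f$ be their likelihood ratio. Comparing the two laws at the same $\theta$, and then marginalizing, gives $\mathrm E_{\Pi_r}f^2\le e^{2\eta^2N}$.

Fixing these coordinates leaves a section of $A$ that is a halfspace or empty. Let $q$ be its $\Pi_{r+\eta}$-probability. By (5), $\mathrm E_{\Pi_r}q^p\le e^{18}\Pi_r(A)$. Hölder's inequality, with interpolation between $\|f\|_1=1$ and $\|f\|_2$, yields
$$\Pi_{r+\eta}(A)=\mathrm E_{\Pi_r}[fq]\le\bigl(e^{2\eta^2N}e^{18}\,\Pi_r(A)\bigr)^{1/p}\le\kappa e^\Lambda\,\Pi_r(A)^{1/p}.\qquad∎$$

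### Proof of Lemma 5

Fix the reduction's random bits and run it against the decoys alone. For call $t$, let $A_t$ be the set of feasible sign vectors that are strictly better than the answer. If the answer is $\bot$, let $A_t$ contain all feasible vectors. This is a query set containing no decoy.

The set $A_t$ is determined by the first $t$ answers. Fix a sequence of at most $T$ decoy indices or symbols $\bot$, and consider the set that these answers would determine. At least $e^d/2$ other decoys are independent of this set. So the probability that it has $\Pi_r$-measure above $e^{-d/2}$ and contains no decoy is at most $\exp(-e^{d/2}/2)$.

There are at most $e^{2dT}$ such sequences, and $2\le T\le e^{d/\kappa'}$. For large $\kappa'$, with probability at least $0.99$, every $A_t$ has $\Pi_r(A_t)\le e^{-d/2}$.

The planted classifier is independent of this run, and changes it only if its sign vector lies in some $A_t$. By Lemma 4, this has probability at most $0.01+\kappa T^2e^{-d/(2p)}\le0.02$. ∎

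### Proof of Theorem 1

**Upper bounds.** Integrating the tails in Theorems 2 and 3 shows that $n=O(D_b/\varepsilon^2)$ examples suffice. In Theorem 2 we use accuracy $\varepsilon/2$.

For large $C_0$, the factors polynomial in $n$ in both call bounds are at most $\sqrt T$. We may therefore choose $b\ge1$ of order $\min\{K,\log T/\log(2+\Delta/\varepsilon)\}$ in the proper case, and of order $\min\{K,\log T\}$ otherwise. Since $\log T\le d$, the term $K$ in $D_b$ is absorbed.

**The term $d/\varepsilon^2$.** Take identical groups, let $L=R\sum_k\nu_k\ell_k$, and let $\mathcal C$ realize all labelings of $\lfloor d\rfloor$ points, copied across the groups. The groups are $0$-similar. The classical agnostic lower bound gives worst-case expected excess error $\Omega(\min\{1,\sqrt{d/n}\})$ for every learning rule (Devroye et al., 1996, Chapter 14).

**Parameters for the remaining terms.** Put $\eta=100\varepsilon$. The first construction has $r=0$ and the second has $r=\Delta/8$. With $\Lambda$ as in Lemma 4, take
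$$n=\left\lfloor\frac{\kappa''Kd\Lambda}{\varepsilon^2\log T}\right\rfloor,\qquad N=\frac{8n}K.$$
Choose the constant $\kappa''$ small and then $C_0$ large. The numerical conditions of Lemma 5 then hold, and $n\ge K\log2K$.

All groups will have probability $1/K$. By a Chernoff bound, $\max_kn_k\le N$ except with probability $2^{-8}$. We show that $n$ examples do not suffice. Fewer cannot suffice either, since a reduction may ignore examples. Below, $m$ is a sufficiently large integer.

**All reductions, at $\Delta=0$.** Group $k$ consists of the points $(k,j,\sigma)$ with $j\in[m]$ and $\sigma=\pm1$. A sign vector $z$ defines the classifier
$$c_z(k,j,\sigma)=\frac{1+\sigma z_{kj}}2.$$
Draw the decoys and the planted vector $z^*$ independently and uniformly. Draw independent uniform unit vectors $\theta_k$, with first coordinates $\vartheta_k$. With $\omega_1=3/4$ and $\omega_0=1/4$, set
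$$\mathcal D\bigl((k,j,\sigma),y\bigr)=\frac{\omega_y+\eta\vartheta_k\sigma z^*_{kj}/4}{2mK}.$$

For any classifier $h$, let $\bar h_k$ be its uniform average on group $k$, and let
$$\chi_k(h)=\frac1{2m}\sum_{j,\sigma}\sigma z^*_{kj}\,h(k,j,\sigma).$$
Direct calculation gives
$$\ell_k(h)=\tfrac34-\tfrac12\bar h_k,\qquad s_k(h)=\bar h_k+\tfrac12\eta\vartheta_k\chi_k(h).$$
Every $c_z$ has error $1/2$ on every group, so the groups are $0$-similar. The loss
$$L=\frac R{2K}\sum_k\min\bigl\{0,\ 2\ell_k+Kp_k-\tfrac32\bigr\}$$
is monotonic and $R$-Lipschitz, and
$$L(h)=\frac{R\eta}{4K}\sum_k\min\{0,\vartheta_k\chi_k(h)\}.$$
Since $\chi_k(c_{z^*})=1/2$, we have $\mathrm EL(c_{z^*})=-R\eta/(8\pi)$.

Except with probability $n^2/m$, no pair $(k,j)$ occurs twice in the sample. Given such a sample, Bayes' rule shows that $z^*$ has law $\Pi_\eta$. The vector $\phi$ is $(\sigma/(4\omega_y),0)$ at a sampled coordinate and zero elsewhere. The decoys remain independent with law $\Pi_0$.

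Let $h_0$ be the classifier obtained by running the reduction against the decoys alone, with the same sample and random bits. For each fixed $x$, apply Lemma 5 to training followed by prediction at $x$. Including the exceptional samples, we obtain $\mathrm E|\hat h(x)-h_0(x)|\le0.03$.

Given the sample, the unsampled coordinates of $z^*$ are uniform and independent of $h_0$. Hence $\mathrm E|\chi_k(h_0)|\le n/m+m^{-1/2}\le0.01$, and so $\mathrm E|\chi_k(\hat h)|\le0.04$. It follows that
$$\mathrm E[L(\hat h)-L(c_{z^*})]\ge\frac{R\eta}4\left(\frac1{2\pi}-0.04\right)>R\varepsilon.$$
Some fixed instance therefore defeats the reduction. This proves the lower bound on $n_{\rm all}$ for every $\Delta$, and the lower bound on $n_{\rm proper}$ when $\Delta<800\varepsilon$.

**Proper reductions, at $\Delta\ge800\varepsilon$.** Now $\eta\le r\le1/4$. Each group has $m$ equally likely points, with labels $y(x)$ fixed by independent fair coins. Put $\phi(x)=(2y(x)-1,\,1)/\sqrt2$.

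Generate the classifiers independently given the labels. A classifier $c$ draws its own uniform unit vectors $\theta_{c,k}$. It then draws independent signs $2c(x)-1$ with means $r_c\,\phi(x)\cdot\theta_{c,g(x)}$. Here $r_c=r$ for a decoy, and $r_c=r+\eta$ for the planted classifier $c^*$.

Define the affine statistic
$$V_k(h)=2\,\mathrm E\bigl[(2h(x)-1)\phi(x)\bigm|g(x)=k\bigr]=\sqrt2\,\bigl(1-2\ell_k(h),\ 2Kp_k(h)-1\bigr).$$
By the law of large numbers, for large $m$ the following holds with probability at least $0.99$:
$$\|V_k(c)-r_c\theta_{c,k}\|_2\le\eta/4\qquad\text{for all }c\in\mathcal C\text{ and all }k.$$
Call such instances *regular*. In a regular instance, $|\ell_k(c)-1/2|\le(r+2\eta)/(2\sqrt2)\le\Delta/4$ for all $c$ and $k$. So the groups are $\Delta$-similar.

Use the loss
$$L=-\frac R{3K}\sum_k\left[\sqrt{[V_{k,1}]_+^2+V_{k,2}^2}-r-\frac\eta4\right]_+,$$
which is monotonic and $R$-Lipschitz. In a regular instance:

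- Every classifier that mixes decoys on each group has loss $0$, by convexity of the disc.
- Every classifier that mixes members of $\mathcal C$ on each group has loss at least $-R\eta/3$.
- We have $L(c^*)\le-R\eta f/6$, where $f$ is the fraction of groups in which $\theta_{c^*,k}$ has a nonnegative first coordinate. Note that $\mathrm Ef=1/2$.

Condition on all the labels and on the sample. The calls of a proper reduction involve only the distinct training points. On these points, the decoys have law $\Pi_r$ and $c^*$ has law $\Pi_{r+\eta}$. By Lemma 5 and the bound on group sizes, $c^*$ is returned with probability at most $0.03$. Therefore
$$\mathrm E\bigl[(L(\hat h)-L(c^*))\,\mathbb I[\text{regular}]\bigr]\ge R\eta\left(\frac{0.49}6-\frac{0.03}3\right)>R\varepsilon.$$
So some regular instance defeats the reduction. Since $\Lambda=\log(2+\Delta/(800\varepsilon))=\Theta(\log(2+\Delta/\varepsilon))$, the lower bound on $n_{\rm proper}$ follows. ∎
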